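# Minimum of the Constrained OWA Aggregation Problem by a Comparison of Two Areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coroianu and Fullér found an explicit minimizer of an ordered weighted averaging (OWA) operator with nonnegative weights, subject to $\alpha_1x_1+\dots+\alpha_nx_n\ge 1$ and $x\ge0$, where all $\alpha_i$ are positive. We prove their theorem in a few lines. The objective function and a multiple of the left side of the constraint are the areas of two staircases, and the first staircase contains the second. The proof needs no linear programming, no rearrangement inequality and no summation by parts. The opposite inclusion solves the maximization problem with positive coefficients.

**Keywords:** OWA operators · Constrained OWA aggregation · Elementary proof

## 1 Introduction

OWA operators are due to Yager [10], who also posed the problem of optimizing them under linear constraints [11]. Carlsson, Fullér and Majlender [3] obtained an explicit maximizer for one constraint with unit coefficients. Coroianu and Fullér treated one constraint with general coefficients, first for the maximum [4] and then for the minimum [5]. Several comonotone constraints are considered in [6]. This note concerns the main result of [5], which is Theorem 2 both there and here.

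The proof in [5] uses the rearrangement inequality to pass to a linear program in ordered variables. It then forms the dual program, solves it, and finds a primal point with the same value. Ahn [1] and Kim and Ahn [8] approach constrained OWA problems through extreme points. (Papers [1,6,8] are described from memory; we have not been able to consult them.) For nonincreasing weights, the optimal value also follows from the formula for the dual of the ordered weighted $\ell_1$ norm. Zeng and Figueiredo [12, Lemma 1] derive that formula from the vertices of the unit ball and the rearrangement inequality.

The shortest earlier route to the full theorem that we know, and the closest to ours, comes from outside the OWA literature. A ratio of Lovász extensions [9] of nonnegative set functions can be minimized over the nonnegative orthant by looking only at indicator vectors; see Bühler, Rangapuram, Setzer and Hein [2, Theorem 1] and Jost and Zhang [7, Theorem A]. To use this argument here, one sorts the variables, expresses both the objective and the constraint through their successive differences by summation by parts, and compares the new coefficients.

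Our proof keeps the sorting and the comparison of partial sums, but dispenses with the differences and with both summations by parts. The two sums are read as areas exactly as they stand, and the inequality between them is an inclusion of sets. The staircase picture itself is classical: it underlies Abel's inequality and first-order stochastic dominance. What we contribute is its use as a complete proof of the theorem of [5]. None of the cited results is used in the proofs.

Section 2 fixes the notation and recalls the maximization theorem. Section 3 proves the minimization theorem and then draws some further consequences from the same argument. Section 4 illustrates the argument numerically, and Sect. 5 compares it with the earlier ones.

## 2 OWA Operators and Their Optimization

Let $w_1,\dots,w_n\ge0$ with $w_1+\dots+w_n=1$. The associated OWA operator is

$$F(x)=w_1y_1+\dots+w_ny_n,$$

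where $y_1\ge\dots\ge y_n$ are the components of $x\in\mathbb R^n$ in nonincreasing order. The weights need not be monotone, and some of them may vanish. We write

$$W_k=w_1+\dots+w_k,\qquad W_0=0,\qquad \alpha\cdot x=\alpha_1x_1+\dots+\alpha_nx_n,$$

and $S_n$ for the set of permutations of $\{1,\dots,n\}$.

The maximization problem with one constraint is

$$\max F(x)\quad\text{subject to}\quad \alpha\cdot x\le1,\quad x\ge0. \tag{1}$$

Its solution is recalled for comparison. It is not needed for the minimum, and it will be reproved at the end of Sect. 3.

**Theorem 1** (Coroianu and Fullér [4])**.** *Let all $\alpha_i$ be positive. Choose $\tau\in S_n$ with $\alpha_{\tau_1}\le\dots\le\alpha_{\tau_n}$, put $B_k=\alpha_{\tau_1}+\dots+\alpha_{\tau_k}$, and let $k^*$ maximize $W_k/B_k$ over $1\le k\le n$. The vector equal to $1/B_{k^*}$ in positions $\tau_1,\dots,\tau_{k^*}$ and to $0$ elsewhere solves (1).*

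## 3 The Minimization Problem

We now consider

$$\min F(x)\quad\text{subject to}\quad \alpha\cdot x\ge1,\quad x\ge0. \tag{2}$$

Let $A_k$ denote the sum of the $k$ largest coefficients among $\alpha_1,\dots,\alpha_n$.

**Proposition 1.** *Let all $\alpha_i$ be nonnegative, and let $\lambda\ge0$ satisfy $\lambda A_k\le W_k$ for $k=1,\dots,n$. Then $F(x)\ge\lambda\,\alpha\cdot x$ for every $x\ge0$.*

*Proof.* Renumber the pairs $(\alpha_i,x_i)$ so that $x_1\ge\dots\ge x_n$. This leaves $F(x)$, $\alpha\cdot x$ and the $A_k$ unchanged. Since $\lambda(\alpha_1+\dots+\alpha_k)\le\lambda A_k\le W_k$, we have, rectangle by rectangle,

$$\bigcup_{k=1}^n\,\big(0,\lambda(\alpha_1+\dots+\alpha_k)\big]\times(0,x_k]\ \subseteq\ \bigcup_{k=1}^n\,(0,W_k]\times(0,x_k]. \tag{3}$$

Over the interval $(W_{k-1},W_k]$ the set on the right has height $x_k$, because the rectangles present there are those numbered $k,\dots,n$. So it consists of disjoint, possibly empty, columns of width $w_k$ and height $x_k$, and its area is $F(x)$. In the same way, the set on the left consists of columns of width $\lambda\alpha_k$ and height $x_k$, and its area is $\lambda\,\alpha\cdot x$. The inclusion gives the inequality. ∎

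Suppose that all $\alpha_i$ are positive, and take

$$\lambda=\min_{1\le k\le n}\frac{W_k}{A_k}=\frac{W_{k^*}}{A_{k^*}}.$$

By Proposition 1, every feasible point of (2) has $F(x)\ge\lambda$. Let $x^*$ equal $1/A_{k^*}$ in the positions of $k^*$ largest coefficients, with ties broken in any way, and $0$ elsewhere. Then $\alpha\cdot x^*=1$ and $F(x^*)=W_{k^*}/A_{k^*}=\lambda$, so $x^*$ is optimal. This completes the proof of the main theorem.

**Theorem 2** (Coroianu and Fullér [5])**.** *Let all $\alpha_i$ be positive. Choose any $\sigma\in S_n$ with $\alpha_{\sigma_1}\ge\dots\ge\alpha_{\sigma_n}$, and any index $k^*$ that minimizes*

$$\frac{w_1+\dots+w_k}{\alpha_{\sigma_1}+\dots+\alpha_{\sigma_k}},\qquad k\in\{1,\dots,n\}.$$

*Then an optimal solution of (2) is given by*

$$x^*_{\sigma_1}=\dots=x^*_{\sigma_{k^*}}=\frac1{\alpha_{\sigma_1}+\dots+\alpha_{\sigma_{k^*}}},\qquad x^*_{\sigma_j}=0\quad(j>k^*).$$

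*In particular, when $\alpha_1\ge\dots\ge\alpha_n$, this holds with $\sigma$ the identity.*

The accompanying results of [5], as well as Theorem 1, follow from the same argument.

*Equality in the constraint.* Let all $\alpha_i$ be positive and let $w_1>0$, so that $\lambda>0$. Every minimizer $x$ satisfies $\lambda=F(x)\ge\lambda\,\alpha\cdot x\ge\lambda$, and hence $\alpha\cdot x=1$.

*Coefficients of arbitrary sign.* If no coefficient is positive, (2) is infeasible. If exactly $p\ge1$ coefficients are positive, Theorem 2 holds with $k$ restricted to $1,\dots,p$. To see this, put $\lambda=\min_{1\le k\le p}W_k/A_k$ and $\alpha_i^+=\max(\alpha_i,0)$. For $k>p$, the $k$ largest entries of $\alpha^+$ have sum $A_p$, and $\lambda A_p\le W_p\le W_k$. Thus Proposition 1 applies to $\alpha^+$ and gives

$$F(x)\ge\lambda\,\alpha^+\cdot x\ge\lambda\,\alpha\cdot x\qquad(x\ge0).$$

The verification for $x^*$ is unchanged, and so is the proof of equality in the constraint when $w_1>0$.

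*Proof of Theorem 1.* Put $\mu=\max_kW_k/B_k$. Take a feasible point $x$ of (1) and renumber the pairs $(\alpha_i,x_i)$ as before. Now $W_k\le\mu B_k\le\mu(\alpha_1+\dots+\alpha_k)$, so (3) holds in the opposite direction with $\mu$ in place of $\lambda$. Comparing areas gives $F(x)\le\mu\,\alpha\cdot x\le\mu$. The vector in the statement is feasible and has value $\mu$. ∎

## 4 An Example for Both Problems

**Example 1.** We use the data of [5, Example 1], namely $w=(\frac13,\frac18,\frac12,\frac1{24})$ and $\alpha=(1,4,2,3)$.

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $W_k$ | $1/3$ | $11/24$ | $23/24$ | $1$ |
| $W_k/A_k$ | $1/12$ | $11/168$ | $23/216$ | $1/10$ |
| $W_k/B_k$ | $1/3$ | $11/72$ | $23/144$ | $1/10$ |

The maximum in (1) is $\frac13$, attained at $(1,0,0,0)$. The minimum in (2) is $\lambda=\frac{11}{168}$, attained at $(0,\frac17,0,\frac17)$.

To see inclusion (3) at work, take the feasible point $x=\frac1{29}(1,3,2,4)$. Sorting its components puts the coefficients in the order $3,4,2,1$. In both staircases the rectangles have heights $\frac4{29},\frac3{29},\frac2{29},\frac1{29}$. In units of $\frac1{168}$, their widths are $33,77,99,110$ in the inner staircase and $56,77,161,168$ in the outer one. The two areas are $\lambda=\frac{11}{168}$ and $F(x)=\frac{11}{116}$.

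## 5 Conclusions

The theorem of Coroianu and Fullér follows, under its original hypotheses, from inclusion (3) and the evaluation of $F$ at one point. The rearrangement inequality, the auxiliary linear program and its dual are all unnecessary. The saving over the Lovász extension argument is smaller, since that argument is already short. It amounts to cutting both staircases into horizontal strips and recomputing their areas from the strips, and the inclusion makes this step unnecessary.

The picture also explains the formula. The ratio $W_k/A_k$ is the largest factor $\lambda$ for which the $k$-th inner rectangle fits in the $k$-th outer one, whatever the order of the variables. The optimal value is the largest factor for which all $n$ rectangles fit.
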